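# The Fewest Action Switches That Execute a Stochastic Policy in Continuous Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Jia and Zhou (2025), in an erratum to their paper on continuous-time q-learning, replace sampling from a stochastic policy at every instant by sampling on a time grid. This introduces a bias. We determine how far it can be reduced when the model and the initial state are known and the action may switch at random times. For Lipschitz, possibly degenerate dynamics and a continuous policy, the least expected number of switches that gives the state–action pair its exploratory law at every time is half the total variation of an explicit Fokker–Planck defect. For smooth, bounded, uniformly elliptic data, this number is finite exactly when the diffusion matrix at the initial point does not depend on the sampled action. Otherwise, the smallest worst-case bias over bounded running rewards, with $n$ expected switches, is of exact order $e^{-n/\kappa}$ for an explicit constant $\kappa$. In the same setting, deterministic grids cannot beat order $1/n$ unless no switch is needed at all. An example shows that exactness requires knowledge of the model.

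**Keywords:** continuous-time reinforcement learning, stochastic policy, discrete sampling, switching, lower bound

## 1 Introduction

Jia and Zhou (2023) build q-learning for diffusions on state–action pairs that follow a stochastic policy $\boldsymbol\pi$ at all times:

$$\mathrm dX_t=b(t,X_t,a_t)\mathrm dt+\sigma(t,X_t,a_t)\mathrm dW_t,\qquad X_0=x_0\in\mathbb R^d,\tag{1}$$

$$a_t\sim\boldsymbol\pi(\cdot|t,X_t)\quad\text{for all }t\in(0,T].\tag{2}$$

They use (2) to identify the expected reward of $(X,a)$ with the value of $\boldsymbol\pi$ under the exploratory dynamics of Wang et al. (2020),

$$\mathrm d\tilde X_t=\tilde b(t,\tilde X_t)\mathrm dt+\tilde\Sigma(t,\tilde X_t)^{1/2}\mathrm d\tilde W_t,\qquad \tilde X_0=x_0.\tag{3}$$

Here $\tilde b$ and $\tilde\Sigma$ are the averages of $b$ and $\Sigma:=\sigma\sigma^\top$ under $\boldsymbol\pi(\cdot|t,x)$. Independent draws at every instant do not produce a progressively measurable process (Szpruch et al., 2024; Bender and Thuan, 2024). The erratum of Jia and Zhou (2025) therefore gives up (2) and samples on a deterministic grid.

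### 1.1 The Price of Sampling on a Grid

For smooth data, Jia et al. (2025) prove that the bias of grid sampling is of first order in the mesh. Carmona and Laurière (2025) prove strong convergence under drift control, and recent work on q-learning, such as Asero et al. (2026), retains the grid. Like the classical chattering lemma (El Karoui et al., 1987), these convergence results reach (3) only in the limit of infinitely many switches.

We read (2) as prescribing the conditional law of $a_t$ given $X_t$, which is all that the identification of rewards requires. This condition involves no independence, and step functions can satisfy it. We prove the following.

- For Lipschitz coefficients and a continuous policy, we compute the least expected number of switches that gives $(X_t,a_t)$ its exploratory law at all times (Theorem 1). Given suitable densities, an optimal switching rule is explicit (Theorem 2).
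- For smooth, bounded, uniformly elliptic data, this number is finite if and only if an explicit constant $\kappa$ vanishes. The constant measures the dependence of $\Sigma(0,x_0,a)$ on $a$ (Theorem 3).
- For the same data with $\kappa>0$, the best bias attainable with $n$ expected switches lies between two constant multiples of $e^{-n/\kappa}$ (Theorem 4).

For example, let $\boldsymbol\pi$ be uniform on $[-1,1]$, with $T=1$ and $x_0=0$. If $\mathrm dX_t=a_t\mathrm dt+\mathrm dW_t$, then $1/\sqrt{2\pi}\approx0.40$ expected switches are necessary and sufficient to remove the bias for all rewards at once. If $\mathrm dX_t=\sqrt{1+a_t/2}\,\mathrm dW_t$, no finite budget suffices, and the optimal bias is of order $\exp(-4\sqrt{2\pi e}\,n)$.

Our constructions use the model and random switching times, and Theorem 5 shows that neither can be dropped in general. They match the law at each time, not the law of the whole path. Budgets are in expectation. The lower bounds therefore also hold for almost sure budgets, but we do not claim the upper bounds for those.

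Several ingredients have precedents. Jumping only along the positive part of a net probability flux is the idea behind the process of Bell (1986) and the "fewest switches" algorithm of Tully (1990). The domination argument in Step 3 below follows Georgii and Tumulka (2005). We use the superposition principle of Trevisan (2016). Related representations for equations with singular terms appear in Kurtz and Stockbridge (2001) and, through an enlarged state space, in Almi et al. (2025). Jourdain and Zhou (2020) match prescribed marginals with a regime-switching diffusion, but do so by adjusting its volatility. To our knowledge, the switching formula for policies and the rate $e^{-n/\kappa}$ are new.

### 1.2 Executions, Bias and Defect

The action set $\mathcal A\subset\mathbb R^k$ is closed. The following conditions, which are among those of Jia and Zhou (2023), hold throughout.

**Assumption 1** *The coefficients $b,\sigma$ are continuous. They are Lipschitz and of linear growth in $x$, uniformly in $(t,a)$. The map $(t,x)\mapsto\boldsymbol\pi(\cdot|t,x)$ takes values in the probability densities on $\mathcal A$ and is continuous in total variation.*

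Fix a weak solution of (3), let $\mu_t$ be the law of $\tilde X_t$, and set

$$m_t(\mathrm dx,\mathrm da):=\mu_t(\mathrm dx)\,\boldsymbol\pi(a|t,x)\mathrm da .$$

The curve $m_t$ is weakly continuous, and the second moments of $\mu_t$ are bounded.

An *execution* is an adapted solution $(X,a)$ of (1), on some filtered probability space, in which $a$ is a right-continuous step function on $[s,T]$ for every $s>0$. Let $N(I)$ be the number of jumps of $a$ in an interval $I$, and let $N:=N((0,T))$. The *bias* of an execution is

$$B:=\sup_{|r|\le1}\left|\mathbb E\int_0^Tr(t,X_t,a_t)\mathrm dt-\int_0^T\langle m_t,r(t,\cdot,\cdot)\rangle\mathrm dt\right|,\tag{4}$$

where $r$ ranges over Borel rewards and $\langle\cdot,\cdot\rangle$ denotes integration.

An execution is *exact* if $(X_t,a_t)$ has law $m_t$ for all $t\in(0,T]$. It then satisfies (2), and its expected reward, including the entropy and terminal terms, equals the exploratory value. Conversely, when (3) is unique in law, (2) implies exactness by the mimicking theorem of Brunick and Shreve (2013).

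With $\circ$ denoting the inner product, write $\mathcal L^a\psi:=\partial_t\psi+b\circ\partial_x\psi+\frac12\Sigma\circ\partial_x^2\psi$. The *defect* of the policy is the distribution

$$\langle D,\psi\rangle:=-\int_0^T\langle m_t,\mathcal L^a\psi\rangle\mathrm dt,\qquad\psi\in C_c^\infty\big((0,T)\times\mathbb R^d\times\mathbb R^k\big).\tag{5}$$

It measures the failure of $m$ to solve the Fokker–Planck equation in which actions never change. For an open interval $I$, let $|D|(I)\in[0,\infty]$ be the supremum of $\langle D,\psi\rangle$ over such $\psi$ with $|\psi|\le1$ and time support in $I$. When it is finite, $D$ is a signed measure $D^+-D^-$ over $I$, with total variation $|D|(I)$.

## 2 Exact Executions with the Fewest Switches

Our switching lower bounds all come from one identity. Call $\psi(t,x,a)$ a *test function* if it is bounded and Borel, vanishes for $t$ near $0$ and $T$, is $C^{1,2}$ in $(t,x)$, and has $\mathcal L^a\psi$ and $\sigma^\top\partial_x\psi$ bounded. The functions in (5) qualify. For any execution, Itô's formula between consecutive switches gives

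$$-\mathbb E\int_0^T\mathcal L^{a_t}\psi(t,X_t,a_t)\mathrm dt=\mathbb E\sum_{0<t<T}\big[\psi(t,X_t,a_t)-\psi(t,X_t,a_{t-})\big].\tag{6}$$

If $|\psi|\le\frac12$ and $\psi$ vanishes for $t\notin I$, the sum is at most $N(I)$. Taking a multiple of $\mathcal L^a\psi$ as the reward in (4), we obtain

$$\mathbb EN(I)\ge-\int_0^T\langle m_t,\mathcal L^a\psi\rangle\mathrm dt-B\sup|\mathcal L^a\psi|.\tag{7}$$

The first theorem shows that this bound is sharp for exact executions. It needs neither ellipticity nor a density for the state.

**Theorem 1** *Let Assumption 1 hold. Then*

(i) *Every exact execution satisfies $\mathbb EN(I)\ge\frac12|D|(I)$ for all open intervals $I\subset(0,T)$.*

(ii) *If $|D|((s,T))<\infty$ for all $s>0$, then some exact execution attains equality for all $I$ simultaneously.*

*In particular, with $\inf\emptyset=\infty$, the infimum of $\mathbb EN$ over exact executions is*

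$$n^*:=\tfrac12|D|((0,T)),$$

*and it is attained whenever it is finite.*

**Proof**

(i) Put $B=0$ in (7) and take the supremum over $\psi$.

(ii) Steps 1–3 take place on an interval $[s,s']$ with $s>0$. They use only that $\mu_t$ is the marginal flow of a square-integrable solution of the equation in (3) on that interval, and that $|D|((s,s'))<\infty$.

*Step 1: the defect moves mass only between actions.* Test (5) with $\chi(t)\phi(x,a)$. Because $m_t$ is weakly continuous, $D$ charges no time slice, and for $\phi\in C_c^\infty(\mathbb R^{d+k})$,

$$\langle m_t,\phi\rangle=\langle m_s,\phi\rangle+\int_s^t\langle m_u,\mathcal L^a\phi\rangle\mathrm du+\int_{\{u\le t\}}\phi(x,a)\,D(\mathrm du,\mathrm dx,\mathrm da).\tag{8}$$

By dominated convergence, (8) also holds for $\phi\in C_c^\infty(\mathbb R^d)$ independent of $a$. For such $\phi$, Itô's formula for $\tilde X$ shows that the last term vanishes. Hence $D^+$ and $D^-$ have the same $(t,x)$-marginal $\Lambda$. Both are carried by $\{a\in\mathcal A\}$, and we disintegrate

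$$D^+=\Lambda(\mathrm dt,\mathrm dx)K(\mathrm da|t,x).$$

*Step 2: decomposition into paths with a constant action.* Add a clock variable $c\in\mathbb R$ and define measures on $\mathbb R^{d+k+1}$ by

$$\langle\rho_t,F\rangle:=\int F(x,a,0)\,\mathrm dm_t+\int_{\{u>t\}}F(x,a,t-u)\,\mathrm dD^++\int_{\{u<t\}}F(x,a,t-u)\,\mathrm dD^-.$$

Thus mass that has yet to be created has a negative clock, and mass that has been removed has a positive one. By Step 1, $\rho_t$ is weakly continuous and has constant finite mass.

For $F\in C_c^\infty$ and $u\in(s,s')$, suppressing $(x,a)$, we have

$$\begin{aligned}\mathbb 1_{\{u>t\}}F(t-u)&=F(s-u)+\int_s^t\mathbb 1_{\{u>v\}}\partial_cF(v-u)\mathrm dv-\mathbb 1_{\{u\le t\}}F(0),\\ \mathbb 1_{\{u<t\}}F(t-u)&=\int_s^t\mathbb 1_{\{u<v\}}\partial_cF(v-u)\mathrm dv+\mathbb 1_{\{u<t\}}F(0).\end{aligned}$$

Integrate these against $D^+$ and $D^-$ respectively, and add (8) with $\phi=F(\cdot,\cdot,0)$. The source terms cancel, leaving

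$$\langle\rho_t,F\rangle=\langle\rho_s,F\rangle+\int_s^t\langle\rho_v,GF\rangle\mathrm dv,\qquad G:=\mathbb 1_{\{c=0\}}\mathcal L^a+\mathbb 1_{\{c\ne0\}}\partial_c .$$

We now use Trevisan (2016, Theorem 2.5 and Proposition 2.8). Suppose a weakly continuous curve of probability measures solves the Fokker–Planck equation of a diffusion operator whose coefficients are Borel and integrable in time and space along the curve. Then it is the marginal flow of a solution of the martingale problem on continuous paths. Moreover, almost all conditional laws of this solution given its initial value are again solutions.

The integrability holds here by linear growth; we set $b=\sigma=0$ for $a\notin\mathcal A$. After normalizing and rescaling, we obtain a finite measure $\eta$ on paths $(x_t,a_t,c_t)$ that has marginals $\rho_t$ and solves the martingale problem for $G$.

Under $\eta$, the action is constant, $c_t=c_s+\int_s^t\mathbb 1_{\{c_u\ne0\}}\mathrm du$, and $x$ is constant on intervals where $c\neq0$. Since $c_s\le0\le c_{s'}$, the clock vanishes precisely on $[\theta,\tau]$, where $\theta=s-c_s$ and $\tau=s'-c_{s'}$. Call $(\theta,x_\theta,a)$ the *start* of the path and $(\tau,x_\tau,a)$ its *end*. Reading off $\rho_s$, $\rho_{s'}$ and $\rho_t$, we find the following image measures:

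$$\text{start}\sim\delta_s\otimes m_s+D^+,\qquad\text{end}\sim\delta_{s'}\otimes m_{s'}+D^-,\qquad(x_t,a)\text{ on }\{\theta\le t\le\tau\}\sim m_t.\tag{9}$$

The first two are mutually singular, so $\theta<\tau$ almost everywhere.

*Step 3: concatenation.* Let $\eta_z$ be the conditional law of $\eta$ given the start $z$, which amounts to conditioning on the value at time $s$. Draw $z_0$ from $\delta_s\otimes m_s$. Given $z_j$, draw path $j$ from $\eta_{z_j}$. If it ends at time $s'$, stop. If it ends at $(\tau_j,x,a)$ with $\tau_j<s'$, draw $a'$ from $K(\cdot|\tau_j,x)$ and put $z_{j+1}=(\tau_j,x,a')$.

Let $\nu_j$ be the sub-probability law of $z_j$. We claim that

$$\nu_1+\dots+\nu_J\le D^+\quad\text{for all }J\ge0.$$

The case $J=0$ is trivial. If the claim holds for $J$, the laws of paths $0,\dots,J$ sum to at most $\eta$. By (9), the laws of their ends before $s'$ sum to at most $D^-$, whose $(t,x)$-marginal is $\Lambda$. Applying $K$ gives the claim for $J+1$. This also shows that the null sets on which the kernels are undefined are never visited.

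The number of paths drawn therefore has finite expectation. Let $(X_t,a_t)$ follow path $j$ on $[\theta_j,\tau_j)$, and the last path at $s'$. Then $X$ is continuous, and

$$\mathbb EN(I)\le D^+(I\times\mathbb R^d\times\mathcal A)=\tfrac12|D|(I).$$

By (9), the law of $(X_t,a_t)$ is at most $m_t$. Both are probability measures, so they are equal.

It remains to check the dynamics. For $\phi\in C_c^\infty(\mathbb R^d)$, we have

$$\phi(X_t)-\phi(X_s)-\int_s^t\mathcal L^{a_u}\phi(u,X_u)\mathrm du=\sum_jM^j_t,$$

where $M^j_t=\phi(x^j_t)-\phi(x^j_s)-\int_s^tG\phi\,\mathrm du$ along path $j$, and $M^j=0$ if that path is not drawn. The $M^j$ are continuous and uniformly bounded. Each is a martingale for the right-continuous filtration $\mathcal H^j_t$ generated by the earlier paths, $z_j$, and path $j$ up to time $t$.

Let $E$ be an event determined by $(X,a)$ up to time $t$, and let $E_j$ be the event that path $j$ is drawn and $\tau_j>t$. Then $E\cap E_j\in\mathcal H^j_t$, while $M^j$ is constant after $t$ outside $E_j$. So $\mathbb E[\mathbb 1_E(M^j_{t'}-M^j_t)]=0$ for $t'>t$. We may sum over $j$ because the number of paths is integrable. Thus $(X,a)$ solves the martingale problem of (1) on $[s,s']$.

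*Step 4: reaching time zero.* Apply Steps 1–3 on each interval $[2^{-j-1}T,2^{-j}T]$. Adjacent pieces have the same law at their common endpoint. Join them so that the past and future are conditionally independent given $(X,a)$ at each endpoint. This preserves the martingale property and adds no switches.

Linear growth and Doob's inequality give $\mathbb E\sup_{0<u,v\le t}|X_u-X_v|^2\le Ct$. Hence $X_{0+}$ exists almost surely, and it equals $x_0$ because $\mu_t\to\delta_{x_0}$. The usual martingale representation (Karatzas and Shreve, 1991, Proposition 5.4.6) supplies $W$ in (1) on an extension of the probability space. This execution is exact and satisfies $\mathbb EN(I)\le\frac12|D|(I)$. Equality follows from (i). ■

When densities exist, the abstract decomposition can be replaced by a Markov rule.

**Theorem 2** *In the setting of Theorem 1-(ii), suppose that $m_t$ has a positive density $m(t,x,a)$ and that $D$ is a function. Suppose also that $\lambda:=D^-/m$ is locally bounded on $(0,T]\times\mathbb R^d$ for each $a$. Then the optimal execution can be chosen to switch at rate $\lambda(t,X_t,a_t)$, drawing the new action from the density proportional to $D^+(t,X_t,\cdot)$.*

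**Proof** Work on $[s,s']$. Let $P_{u,t}$ be the transition kernel of (1) with a frozen action, and let $P^\lambda_{u,t}$ be the same kernel killed at rate $\lambda$. Prolong each path of $\eta$ beyond its end by solving (1) with the same action. By uniqueness for Lipschitz equations, the prolonged path evolves from its start according to $P$. Splitting according to whether $\tau\ge t$ or $\tau<t$, we get from (9)

$$m_t=m_sP_{s,t}+\int_s^tD_uP_{u,t}\,\mathrm du.\tag{10}$$

Combine (10) with the identity $P_{u,t}-P^\lambda_{u,t}=\int_u^tP_{u,v}\lambda_vP^\lambda_{v,t}\mathrm dv$. Since the latter is a sub-probability kernel and $D$ is integrable, Fubini's theorem yields

$$\int_s^t(\lambda_vm_v)P^\lambda_{v,t}\,\mathrm dv=m_t-m_sP^\lambda_{s,t}-\int_s^tD_uP^\lambda_{u,t}\,\mathrm du.$$

As $\lambda m=D^-$, this reads $m_t=m_sP^\lambda_{s,t}+\int_s^tD^+_uP^\lambda_{u,t}\mathrm du$. So paths started from $\delta_s\otimes m_s+D^+$ and ended at rate $\lambda$ also satisfy (9). Steps 3 and 4 applied to them give the stated rule. ■

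In the drift example of Section 1.1, $D=-(ax/t)\,m$. The optimal rule abandons the current action at rate $(a_tX_t)^+/t$. It draws the next one with density $2|a|$ on the half of $[-1,1]$ whose sign is opposite to that of $X_t$. Its cost is

$$n^*=\frac12\int_0^1\frac{\mathbb E|a_t|\,\mathbb E|X_t|}{t}\mathrm dt=\frac1{\sqrt{2\pi}}.$$

## 3 The Optimal Bias under a Switching Budget

We now impose smoothness and ellipticity. Below, $c$ and $C$ are positive constants that depend only on the model, the policy and $T$.

**Assumption 2** *For each $a$, the functions $b,\sigma,\boldsymbol\pi$ are smooth in $(t,x)$. For every derivative $\partial$ in $(t,x)$, including that of order zero,*

$$\sup_{t,x,a}\big(|\partial b|+|\partial\sigma|\big)+\sup_{t,x}\int_{\mathcal A}|\partial\boldsymbol\pi(a|t,x)|\mathrm da<\infty.$$

*Moreover, $\Sigma\ge cI_d$.*

Put $\Sigma_0:=\tilde\Sigma(0,x_0)$ and $\boldsymbol\pi_0:=\boldsymbol\pi(\cdot|0,x_0)$. With $Z$ standard normal in $\mathbb R^d$, define

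$$\begin{gathered}Q_a(z):=\big(I_d-\Sigma_0^{-1/2}\Sigma(0,x_0,a)\Sigma_0^{-1/2}\big)\circ(zz^\top-I_d),\\ \kappa:=\frac14\int_{\mathcal A}\mathbb E|Q_a(Z)|\,\boldsymbol\pi_0(a)\mathrm da.\end{gathered}\tag{11}$$

Thus $\kappa=0$ if and only if $\Sigma(0,x_0,a)=\Sigma_0$ for $\boldsymbol\pi_0$-almost every $a$. For $d=1$,

$$\kappa=\frac1{\sqrt{2\pi e}}\int_{\mathcal A}\left|\frac{\Sigma(0,x_0,a)}{\Sigma_0}-1\right|\boldsymbol\pi_0(a)\mathrm da.$$

Under Assumption 2, (3) has a smooth transition density $\Gamma(s,x;t,y)$. By Friedman (1964, Chapter 9, Theorem 7), for all multi-indices $i,j$, with constants that may depend on them,

$$(t-s)^{(|i|+|j|)/2}|\partial_x^i\partial_y^j\Gamma|+|(\partial_x+\partial_y)^j\Gamma|\le C(t-s)^{-d/2}e^{-c|x-y|^2/(t-s)}.\tag{12}$$

The same bounds hold for (1) with a frozen action, uniformly in that action.

Let $\|\cdot\|_j$ be the norm of $W^{j,1}(\mathbb R^d)$, and write $f\Gamma_{s,t}:=\int f(x)\Gamma(s,x;t,\cdot)\mathrm dx$. Let $p_t$ be the density of $\mu_t$. Then (12) gives

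$$\|p_t\|_j\le Ct^{-j/2},\qquad\|f\Gamma_{s,t}\|_2\le C\min\Big\{\frac{\|f\|_0}{t-s},\ \|f\|_2\Big\}.\tag{13}$$

For the last bound, write $\partial_y=(\partial_x+\partial_y)-\partial_x$ and integrate by parts.

If $f_t$ solves the forward equation of (3), the defect of $f\boldsymbol\pi$ is the function

$$\begin{aligned}D[f]&=\partial_t(f\boldsymbol\pi)+\sum_i\partial_i(b_if\boldsymbol\pi)-\frac12\sum_{i,j}\partial_{ij}(\Sigma_{ij}f\boldsymbol\pi)\\&=\tfrac12\boldsymbol\pi\,(\tilde\Sigma-\Sigma)\circ\partial_x^2f+R[f],\qquad\int_{\mathcal A}|R[f]|\mathrm da\le C(|f|+|\partial_xf|).\end{aligned}\tag{14}$$

The second line follows by eliminating $\partial_tf$ with the forward equation. In particular, $D=D[p]$, the map $f\mapsto D[f]$ is linear, and $\|D[f]_t\|_{L^1(\mathrm dx\,\mathrm da)}\le C\|f_t\|_2$.

The next result shows that any infinite cost of exactness arises at the initial time.

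**Theorem 3** *Let Assumption 2 hold. Then exact executions exist, and*

$$\min_{\text{exact}}\mathbb EN((s,T))=\tfrac12|D|((s,T))=\kappa\log(T/s)+O(1),$$

*uniformly in $s\in(0,T)$. In particular, $n^*<\infty$ if and only if $\kappa=0$.*

**Proof** Let $g_t$ be the density of $\mathcal N(x_0,t\Sigma_0)$, and put $z=(t\Sigma_0)^{-1/2}(x-x_0)$. Define

$$D^0_t:=\tfrac12\boldsymbol\pi_0(a)\big(\Sigma_0-\Sigma(0,x_0,a)\big)\circ\partial_x^2g_t=\frac1{2t}\boldsymbol\pi_0(a)g_t(x)Q_a(z).$$

Then $\frac12\|D^0_t\|_{L^1}=\kappa/t$. By Theorem 1, it suffices to prove

$$\|D_t-D^0_t\|_{L^1}\le Ct^{-1/2}.\tag{15}$$

Duhamel's formula gives $p_t-g_t=\int_0^tF_u\Gamma_{u,t}\,\mathrm du$, where

$$F_u=\frac12\sum_{i,j}\partial_{ij}\big((\tilde\Sigma-\Sigma_0)_{ij}\,g_u\big)-\sum_i\partial_i(\tilde b_ig_u).$$

Since $|\tilde\Sigma(u,x)-\Sigma_0|\le C(u+|x-x_0|)$, we have $\|F_u\|_j\le Cu^{-(1+j)/2}$. Hence, by (13),

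$$\|p_t-g_t\|_2\le\frac Ct\int_0^{t/2}u^{-1/2}\mathrm du+C\int_{t/2}^tu^{-3/2}\mathrm du\le Ct^{-1/2}.$$

The map $(t,x)\mapsto\boldsymbol\pi(\tilde\Sigma-\Sigma)$ is bounded and Lipschitz with values in $L^1(\mathrm da)$. So (14) yields

$$\|D_t-D_t^0\|_{L^1}\le C\|p_t\|_1+C\|p_t-g_t\|_2+C\int(t+|x-x_0|)\,|\partial_x^2g_t|\,\mathrm dx\le Ct^{-1/2}.$$

■

We can now determine the best bias for a given budget. Let $B^*(n)$ be the infimum of $B$ over all executions with $\mathbb EN\le n$. These may be adaptive and randomized, and may use the model in any way.

**Theorem 4** *Let Assumption 2 hold. Then*

(i) *If $\kappa=0$, then $n^*<\infty$, and $B^*(n)=0$ if and only if $n\ge n^*$.*

(ii) *If $\kappa>0$, then for all $n\ge0$,*

$$c\,e^{-n/\kappa}\le B^*(n)\le C\,e^{-n/\kappa}.$$

**Proof**

(i) For $n\ge n^*$, apply Theorems 1 and 3. For $n<n^*$, choose $\psi$ as in (5) with $|\psi|\le\frac12$ and $\langle D,\psi\rangle>n$. Then (7) bounds $B^*(n)$ away from zero.

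(ii) *Lower bound.* Let $0<\varepsilon<T/4$. Choose a smooth $\chi$ with values in $[0,1]$, supported in $(\varepsilon,T)$, equal to one on $[2\varepsilon,T/2]$, and with $|\chi'|\le C/\varepsilon$. With $z$ as above, put

$$\psi(t,x,a):=\tfrac12\chi(t)\tanh\Big(\sqrt{t/\varepsilon}\ \hat Q_a(z)\Big),\qquad\hat Q_a(z):=\frac{Q_a(z)}{1+|z|^2}.$$

The functions $\hat Q_a$, $\partial_z\hat Q_a$, $z\circ\partial_z\hat Q_a$ and $\partial_z^2\hat Q_a$ are bounded uniformly in $a$. For $t\ge\varepsilon$, the argument of $\tanh$ therefore has $x$-gradient $O(\varepsilon^{-1/2})$, and time derivative and $x$-Hessian $O(\varepsilon^{-1})$. Thus $\psi$ is a test function with $|\psi|\le\frac12$ and $|\mathcal L^a\psi|\le C/\varepsilon$.

For $L>0$ we have $y\tanh(Ly)\ge|y|-1/L$. Consequently,

$$Q_a\tanh\big(\sqrt{t/\varepsilon}\,\hat Q_a\big)\ge|Q_a|-(1+|z|^2)\sqrt{\varepsilon/t},$$

and so

$$\int\psi D^0\,\mathrm dt\,\mathrm dx\,\mathrm da\ge\int_\varepsilon^T\chi(t)\Big(\frac\kappa t-\frac{(1+d)\sqrt\varepsilon}{4t^{3/2}}\Big)\mathrm dt\ge\kappa\log\frac1\varepsilon-C.$$

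By (15), replacing $D^0$ with $D$ changes the left side by at most $C$. Integration by parts, justified by (13), identifies $\int\psi D$ with the first term on the right of (7). Every execution therefore satisfies

$$\mathbb EN\ge\kappa\log\frac1\varepsilon-C-\frac{CB}\varepsilon.\tag{16}$$

Take $\varepsilon=e^{-(n+C_1)/\kappa}$, where $C_1\ge C+1$ is large enough that $\varepsilon<T/4$ for all $n\ge0$. If $\mathbb EN\le n$, then (16) gives $B\ge\varepsilon/C$.

*Upper bound.* Again let $0<\varepsilon<T/4$. Draw one action from $\boldsymbol\pi_0$ and hold it on $[0,\varepsilon)$. Let $f_\varepsilon$ be the resulting density of $X_\varepsilon$, and put $f_t:=f_\varepsilon\Gamma_{\varepsilon,t}$. The frozen-action version of (12), together with (13), gives

$$\|f_t\|_2\le C/\varepsilon,\qquad\varepsilon\le t\le T.$$

So $D[f]$ is integrable, and Steps 1–3 of the proof of Theorem 1 apply to $f\boldsymbol\pi$ on $[\varepsilon,T]$. At time $\varepsilon$, draw a fresh action from $\boldsymbol\pi(\cdot|\varepsilon,X_\varepsilon)$. Continue with the process constructed in those steps, conditioned on this initial value. Then $(X_t,a_t)$ has density $f_t\boldsymbol\pi$ for all $t\ge\varepsilon$.

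We compare $f$ with $p$. For $\phi\in C_b^4$, apply Itô's formula twice to each of $\phi(X_\varepsilon)$ and $\phi(\tilde X_\varepsilon)$. Both expectations equal

$$\phi(x_0)+\varepsilon\int_{\mathcal A}\mathcal L^a\phi(0,x_0)\boldsymbol\pi_0(a)\mathrm da+O\big(\varepsilon^2\|\phi\|_{C_b^4}\big).$$

For $t\ge2\varepsilon$, $|j|\le2$ and $|h|\le1$, choose $\phi(x)=\int\partial_y^j\Gamma(\varepsilon,x;t,y)h(y)\mathrm dy$. By (12), $\|\phi\|_{C_b^4}\le Ct^{-2-|j|/2}$. Taking the supremum over $h$ gives

$$\|f_t-p_t\|_0\le\frac{C\varepsilon^2}{t^2},\qquad\|f_t-p_t\|_2\le\frac{C\varepsilon^2}{t^3},\qquad t\ge2\varepsilon.\tag{17}$$

The first estimate shows that

$$B\le4\varepsilon+\int_{2\varepsilon}^T\|f_t-p_t\|_0\,\mathrm dt\le C\varepsilon.$$

The second, with (14) and Theorem 3, shows that

$$\mathbb EN\le1+C\int_\varepsilon^{2\varepsilon}\|f_t\|_2\,\mathrm dt+\tfrac12|D|((2\varepsilon,T))+C\int_{2\varepsilon}^T\|f_t-p_t\|_2\,\mathrm dt\le\kappa\log\frac1\varepsilon+C_2.$$

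For large $n$, take $\varepsilon=e^{-(n-C_2)/\kappa}$. For the remaining $n$, a constant action has $N=0$ and $B\le2T$. ■

By (17) at $t=T$, the same execution has error $O(e^{-2n/\kappa})$ for bounded terminal rewards.

## 4 Deterministic Grids and Unknown Models

The executions above differ from those of Jia and Zhou (2025) in using random times and in using the model. The last theorem shows that both differences matter. Its second part assumes neither independent draws nor a bound on the number of switches.

**Theorem 5**

(i) *Let Assumption 2 hold and $D\ne0$. Every execution that switches only on a deterministic grid $\mathscr G$ of $n$ points has $B\ge c/(n+1)$, however its actions are chosen.*

(ii) *Let $\boldsymbol\pi$ be uniform on $[-1,1]$, and consider the two environments*

$$\mathrm dX_t=(a_t+\vartheta)\mathrm dt+\mathrm dW_t,\qquad X_0=0,\qquad\vartheta\in\{-1,1\}.$$

*Let $a_t=\alpha(t,X_{\cdot\wedge t},\xi)$, where $\alpha$ is Borel with values in $[-1,1]$ and $\xi$ is a random seed drawn at time zero. If $\alpha$ and the law of $\xi$ are the same in both environments, then in at least one of them $(X_t,a_t)$ fails to have law $m_t$ for some $t>0$.*

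**Proof**

(i) Choose $\psi_0$ as in (5) with $\langle D,\psi_0\rangle>0$. The function $\ell(t):=\int\psi_0D_t\,\mathrm dx\,\mathrm da$ is continuous, so $\ell\ge c$ on some open interval $I$. Let $\chi(t)$ be the distance from $t$ to $\mathscr G\cup I^c$, and put $\psi=\chi\psi_0$.

Identity (6) remains valid with this Lipschitz time factor. Its right side is zero, because $\psi$ vanishes on $\mathscr G$. Also, $|\mathcal L^a\psi|\le C$ independently of the grid. The grid cuts $I$ into at most $n+1$ pieces, of lengths $h_i$. Therefore

$$CB\ge\int\chi\ell\,\mathrm dt\ge\frac c4\sum_ih_i^2\ge\frac{c|I|^2}{4(n+1)}.$$

(ii) Let $\mathbb P^\vartheta$ be the law of $(\xi,X)$, allowing also $\vartheta=0$, and put $Y_t=\int_0^ta_u\mathrm du$. By Girsanov's theorem these laws are uniquely determined and equivalent. Up to time $t$,

$$\frac{\mathrm d\mathbb P^{\pm1}}{\mathrm d\mathbb P^0}=\exp\big(\pm(X_t-Y_t)-t/2\big).$$

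It follows that

$$\mathbb E^{1}\big[e^{-X_t+t/2}\big]+\mathbb E^{-1}\big[e^{X_t+t/2}\big]=2\,\mathbb E^0[\cosh Y_t].$$

Suppose the rule gave the law $m_t$ for all $t>0$ in both environments. Then $X_t\sim\mathcal N(\pm t,t)$ under $\mathbb P^{\pm1}$, and the left side equals $2$. Hence $Y$ vanishes identically, almost surely under all three laws. So $a_t=0$ almost surely for almost every $t$, contradicting the uniform law of $a_t$. ■

Finally, exact executions are compatible with the martingale approach to q-learning. Suppose the value function $J$ is $C^{1,2}$, let $\beta$ be the discount rate, and put $q=\mathcal L^aJ-\beta J+r$. For continuous $r$ and $\hat q$ on a compact action set, Itô's formula shows that

$$e^{-\beta t}J(t,X_t)+\int_0^te^{-\beta u}(r-\hat q)(u,X_u,a_u)\mathrm du$$

is a local martingale along an exact execution if and only if $\hat q=q$ almost everywhere with respect to $m_t\,\mathrm dt$. One well-defined process thus carries both the martingale condition and the on-policy property (2).

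## References

S. Almi, R. Rossi, and G. Savaré. The superposition principle for the continuity equation with singular flux. *arXiv preprint*, 2025.

M. Asero, E. Bandini, A. Cosso, and L. Perelli. Continuous-time q-learning with nonsmooth value functions: a BSDE approach. *arXiv preprint arXiv:2610.20169*, 2026.

J. S. Bell. Quantum field theory without observers. *Physics Reports*, 137(1):49–54, 1986.

C. Bender and N. T. Thuan. On the grid-sampling limit SDE. *arXiv preprint arXiv:2410.07778*, 2024.

G. Brunick and S. Shreve. Mimicking an Itô process by a solution of a stochastic differential equation. *Annals of Applied Probability*, 23(4):1584–1628, 2013.

R. Carmona and M. Laurière. Reconciling discrete-time mixed policies and continuous-time relaxed controls in reinforcement learning and stochastic control. *arXiv preprint*, 2025.

N. El Karoui, D. H. Nguyen, and M. Jeanblanc-Picqué. Compactification methods in the control of degenerate diffusions: existence of an optimal control. *Stochastics*, 20(3):169–219, 1987.

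A. Friedman. *Partial Differential Equations of Parabolic Type*. Prentice-Hall, 1964.

H.-O. Georgii and R. Tumulka. Global existence of Bell's time-inhomogeneous jump process for lattice quantum field theory. *Markov Processes and Related Fields*, 11(1):1–18, 2005.

Y. Jia and X. Y. Zhou. q-Learning in continuous time. *Journal of Machine Learning Research*, 24(161):1–61, 2023.

Y. Jia and X. Y. Zhou. Erratum to "q-Learning in continuous time". 2025.

Y. Jia, D. Ouyang, and Y. Zhang. Accuracy of discretely sampled stochastic policies in continuous-time reinforcement learning. *arXiv preprint arXiv:2503.09981*, 2025.

B. Jourdain and A. Zhou. Existence of a calibrated regime switching local volatility model. *Mathematical Finance*, 30(2):501–546, 2020.

I. Karatzas and S. E. Shreve. *Brownian Motion and Stochastic Calculus*. Springer, second edition, 1991.

T. G. Kurtz and R. H. Stockbridge. Stationary solutions and forward equations for controlled and singular martingale problems. *Electronic Journal of Probability*, 6(17):1–52, 2001.

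L. Szpruch, T. Treetanthiploet, and Y. Zhang. Optimal scheduling of entropy regularizer for continuous-time linear-quadratic reinforcement learning. *SIAM Journal on Control and Optimization*, 62(1):135–166, 2024.

D. Trevisan. Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients. *Electronic Journal of Probability*, 21(22):1–41, 2016.

J. C. Tully. Molecular dynamics with electronic transitions. *Journal of Chemical Physics*, 93(2):1061–1071, 1990.

H. Wang, T. Zariphopoulou, and X. Y. Zhou. Reinforcement learning in continuous time and space: a stochastic control approach. *Journal of Machine Learning Research*, 21(198):1–34, 2020.
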